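# Limits of active learning in Kriging-based reliability analysis with normal inputs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learning functions for adaptive Kriging save calls to the performance function by placing training samples near the limit state. We ask how large this saving can be in the usual setting of reliability analysis, where the kernel is Gaussian and the $d\ge2$ inputs are normal. For a performance function drawn from the Kriging prior, a regular grid fixed in advance estimates the failure probability to accuracy $\varepsilon$ with $O(\log^d(1/\varepsilon))$ calls. We prove that every learning strategy needs at least $c\log^d(1/\varepsilon)/(\log\log(1/\varepsilon))^2$ calls. The bound holds with or without Kriging correlation, for single or multiple enrichment, and with unlimited look-ahead. We also find the optimal power of $\log(1/\varepsilon)$ for input densities that decay like $\exp(-|x|^q)$. It is $d/2+d/q$ for $q\le2$ and $d-1+2/q$ for $q\ge2$. Active learning improves on the power attained by fixed designs exactly when the tails are lighter than normal, that is, when $q>2$. The main step shows that the limit state, although it is a hypersurface, carries almost as many degrees of freedom as the region it crosses.

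**Key words**: *Reliability analysis; Kriging; Active learning; Lower bounds; Gaussian kernel; Random zero sets*

## 1. Introduction

Reliability analysis measures the risk of a system by its probability of failure,

$$P_f=P_f(g)=\int_{g(x)\le0}\rho(x)\,dx,\tag{1}$$

where $\rho$ is the density of the input $x\in\mathbb R^d$ and $g$ is the performance function. A call to $g$ may be an expensive simulation, so methods are compared by their number of calls, $N_{call}$. Adaptive Kriging methods model $g$ as a Gaussian process and use a learning function to direct the calls toward the limit state $\{g=0\}$. Standard examples are the expected feasibility function of Bichon et al. [1] and the $U$ function in the AK-MCS method of Echard et al. [2].

Several authors have asked which learning strategy is best. Bect et al. [3] formulate the Bayes-optimal strategy and approximate it by one-step rules. Zhou, Luo and Pan [4] define optimality through the reduction of the variance of the failure probability. They recover $U$ when Kriging correlation is neglected, derive a new learning function when it is retained, and extend the approach to batches. Their benchmark uses the Gaussian kernel and standard normal inputs, and the new function lowers the average $N_{call}$ from about 351 to about 312. This leaves open how much a still better strategy could save in that setting.

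Existing theory does not decide the question. Bect, Bachoc and Ginsbourger [5] prove that one-step rules are consistent, and point out that consistency does not distinguish them from fixed designs. For Lipschitz functions on a cube, Bernard et al. [6] obtain the optimal adaptive error $n^{-1/(d-1)}$ after $n$ calls, which reflects the dimension of the limit state. Adaptivity is known to give essentially no gain for linear problems under Gaussian priors [7], and Karvonen et al. [8] obtain errors $\exp(-cn^{1/d})$ for linear integrals with the Gaussian kernel and a normal weight. However, (1) is nonlinear and depends only on the sign of $g$. One would therefore expect active learning to remove one dimension.

In this paper we show that this expectation fails for normal inputs, and we locate the tail behavior at which a gain begins. Table 1 gives the results. For normal inputs, no strategy improves on a regular grid by more than a factor of order $(\log\log(1/\varepsilon))^2$.

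**Table 1.** Calls needed for root mean square error $\varepsilon$, up to constant factors. Here $t=\log(1/\varepsilon)$, $d\ge2$, and $\rho$ decays like $\exp(-|x|^q)$.

| Tails | Best fixed design | Best learning strategy |
|---|---|---|
| $q<2$ | $t^{d/2+d/q}$ | between $t^{d/2+d/q}/\log^2t$ and $t^{d/2+d/q}$ |
| $q=2$ (normal) | $t^d$ | between $t^d/\log^2t$ and $t^d$ |
| $q>2$ | between $t^d/\log^dt$ and $t^d$ | between $t^{d-1+2/q}/\log^dt$ and $t^{d-1+2/q}$ |

The lower bound rests on a singular value estimate for functions restricted to a random real zero set. The nearest results we know are the sampling inequalities of Buckley, Marceca and Singer [9] for Gaussian zeros in one complex variable, and the estimates of Coman and Poletsky [10] for polynomials on transcendental curves. Neither is used here. We do borrow three known devices: squared test functions from lower bounds for quadrature, the Weierstrass sigma function from Fock space theory [11], and the use of Cartan's estimate to pass from one parameter value to most values, as in Bourgain's work on lattice Schrödinger operators [12].

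Section 2 fixes the model and Section 3 treats fixed designs. Section 4 proves the singular value estimate, from which Section 5 derives the lower bound for all strategies. Section 6 gives a batch strategy that attains the optimal power for light tails, and Section 7 concludes. Auxiliary results are in the Appendix.

## 2. Adaptive Kriging and the cost of a strategy

### 2.1 Kriging model

Let $d\ge2$ and $g=\beta+Z$, where $\beta\in\mathbb R$ and $Z$ is a centered Gaussian process with covariance $\sigma^2\exp(-\sum_n\theta_n(x_n-x_n')^2)$, with $\sigma,\theta_n>0$. We assume that, for some $0<q<\infty$,

$$c\,e^{-C|x|^q}\le\rho(x)\le C\,e^{-c|x|^q},\qquad x\in\mathbb R^d.\tag{2}$$

Every nondegenerate normal density satisfies (2) with $q=2$. Throughout, $c$ and $C$ are positive constants that depend only on the model and may change from line to line. The accuracy $\varepsilon$ is sufficiently small, and $t=\log(1/\varepsilon)$.

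After rescaling $g$ and the coordinates, the covariance is $\exp(-|x-x'|^2/2)$. Then $g$ is the entire function

$$g(z)=\beta+\sum_{\alpha\in\mathbb N_0^d}\xi_\alpha e_\alpha(z),\qquad e_\alpha(z)=\frac{z^\alpha}{\sqrt{\alpha!}}\,e^{-z\cdot z/2},\tag{3}$$

where the $\xi_\alpha$ are independent standard normal variables and $z\cdot z=\sum_nz_n^2$.

Let $H_\kappa$ be the complex reproducing kernel Hilbert space of $\exp(-\kappa|x-x'|^2/2)$. By [13], it consists of the entire functions with finite norm

$$\|u\|_\kappa^2=\Big(\frac\kappa\pi\Big)^d\iint|u(x+iy)|^2e^{-2\kappa|y|^2}dx\,dy,\qquad\text{and}\qquad|u(x+iy)|\le\|u\|_\kappa e^{\kappa|y|^2}.\tag{4}$$

The norm is invariant under real translations and multiplicative on tensor products. Functions in the unit ball of $H_1$ are 1-Lipschitz on $\mathbb R^d$. The kernel of $H_1$ is the square of the kernel of $H_{1/2}$, so the product theorem of Aronszajn [14] gives, for functions on $\mathbb R^d$,

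$$\big\||u|^2\big\|_1\le\|u\|_{1/2}^2.\tag{5}$$

The Kriging standard deviation for a training set $X$ is

$$\sigma_X(x)=\sup\{|u(x)|:\ u\text{ real on }\mathbb R^d,\ \|u\|_1\le1,\ u|_X=0\}.\tag{6}$$

### 2.2 Learning strategies

A *learning strategy* is a measurable rule that selects points or batches in $\mathbb R^d$, observes $g$ there exactly, decides when to stop, and returns an estimate $\hat P_f$. It may use all earlier responses, the true model parameters, and random numbers independent of $g$. This includes methods that use a candidate pool, ordinary Kriging or estimated hyper-parameters.

Let $N_{act}(\varepsilon)$ be the infimum of $\mathrm E[N_{call}]$ over strategies with $\mathrm E(\hat P_f-P_f)^2\le\varepsilon^2$. Let $N_{fix}(\varepsilon)$ be the least size of a deterministic design with which this accuracy can be attained.

Given the data collected by a strategy, including its random numbers, $g$ is Gaussian with the usual Kriging mean and covariance; see [5, Section 2.3]. Suppose that a real function $f$ is determined by the data, vanishes on the training set, and has $\|f\|_1=1$. It is then a unit vector in the Cameron–Martin space of the conditional law. Hence, conditionally on the data,

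$$g=g'+\omega f,\qquad\omega\sim N(0,1)\text{ independent of }g'.\tag{7}$$

## 3. Optimal designs without active learning

We first establish the baseline. Put

$$J(t)=\max\{t^{1/2+1/q},\ t/\log t\}.$$

***Theorem 1.*** The cost of fixed designs satisfies

$$c\,J(t)^d\le N_{fix}(\varepsilon)\le C\,t^{\max\{d,\ d/2+d/q\}}.\tag{8}$$

The upper bound is attained by a regular grid and the estimate $\hat P_f=P_f(\mu)$, where $\mu$ is the Kriging mean.

**Proof.** By (2), we can choose $R=Ct^{1/q}$ such that

$$\int_{\mathbb R^d\setminus[-R,R]^d}\rho\le\varepsilon^2/8.\tag{9}$$

Let $Y$ consist of the multiples of $1/(20\sqrt t)$ in $[-R-\sqrt t,R+\sqrt t]$. The grid $Y^d$ has the size stated in (8).

Suppose that a function $u$ of one variable vanishes on $Y$ and has $\|u\|_1\le1$. It has at least $20t$ zeros within distance $\sqrt t$ of any $x\in[-R,R]$. Jensen's formula on the disc of radius $e\sqrt t$ about $x$, together with (4), gives $|u(x)|\le e^{e^2t-20t}\le\varepsilon^{12}$. Since the kernel is a product,

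$$1-\sigma_{Y^d}^2(x)=\prod_n\big(1-\sigma_Y^2(x_n)\big).$$

Thus $\sigma_{Y^d}^2\le d\varepsilon^{24}$ on $[-R,R]^d$.

A point $x$ of this cube is misclassified only if $|g(x)|\le\varepsilon^3$ or $|g(x)-\mu(x)|\ge\varepsilon^3$. Since $|\hat P_f-P_f|\le1$, the mean square error is at most $\varepsilon^2/8+\varepsilon^3+d\varepsilon^{18}\le\varepsilon^2$.

For the lower bound, take the set $A$ and the functions $\ell_a$ of Lemma 2 in Appendix A2, with parameter $T$. Suppose that a design $X$ with $|X|<|A|^d$ attains accuracy $\varepsilon$. Some combination $u$ of the products $\ell_{a_1}(x_1)\cdots\ell_{a_d}(x_d)$, with a real unit coefficient vector, vanishes on $X$.

Put $f=u^2/\|u^2\|_1$. By (5), $\|u^2\|_1\le|A|^d$, so $f\ge e^{-CT}$ at some point of $A^d$. Moreover, $0\le f\le1$ and $f$ is 1-Lipschitz. With $\Phi$ the standard normal distribution function, (2) gives

$$\mathrm E[P_f(g)-P_f(g+f)]=\int\big[\Phi(-\beta)-\Phi(-\beta-f)\big]\rho\ge c\int f\rho\ge e^{-CT}.\tag{10}$$

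The functions $g$ and $g+f$ produce the same estimate. The density of the law of $g+f$ with respect to that of $g$ has second moment $e$. By the Cauchy–Schwarz inequality, the left side of (10) is therefore at most $(1+\sqrt e)\varepsilon$. This is a contradiction when $T$ is a sufficiently small constant multiple of $t$. ∎

## 4. Degrees of freedom of the limit state

For normal inputs, the limit state matters out to distance of order $\sqrt t$. Its area in that region does not by itself give the bound we need. For example, polynomials of degree $t$ restricted to $\sqrt t$ parallel hyperplanes span only $O(t^{d-1/2})$ dimensions. We show that a random limit state behaves differently. It is enough to work in the plane.

Call $x$ a *regular zero* of a real function $h$ if $h(x)=0$ and $\partial_1h(x)\ge1/2$.

***Theorem 2.*** Let $d=2$ and $R=T^{1/q}$. For large $T$ there are a deterministic family $\mathcal F$ of at most $T^C$ functions in the unit ball of $H_{1/2}$ and an integer $N$ with

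$$c\,R^2T/\log^2T\le N\le T^C,$$

such that the following holds with probability tending to one as $T\to\infty$. The function $g$ has regular zeros $x^{(1)},\dots,x^{(N)}\in[-R,R]^2$ for which the matrix $\big(\varphi(x^{(l)})\big)_{l\le N,\,\varphi\in\mathcal F}$ has at least $N/2$ singular values of size at least $e^{-C_0T}$. The constant $C_0$ does not depend on $T$.

**Proof.** Call a real function *rich* if it has the stated property. By compactness, the rich functions form a closed subset of $C^1([-R,R]^2)$. We construct a complex function whose zero set is a union of complex lines, so that the corresponding matrix is explicit. We then deform it into $g$.

*Step 1. A comparison function.* For $z=x+iy\in\mathbb C^2$, write $w=z_1+iz_2$ and $\tilde w=z_1-iz_2$. Let $W$ be the Weierstrass sigma function of $\mathbb Z[i]$ (Appendix A1), and set

$$\psi_0(z)=W(w)\,W(\tilde w-\tfrac12)\,\exp\big(\tfrac\pi2\tilde w-\pi w\tilde w\big).$$

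By (A.1), translation by $(a,b)\in\mathbb Z^2$ multiplies $\psi_0$ by $(-1)^b$. We have $|w|^2+|\tilde w|^2=2|z|^2$ and $\operatorname{Re}(w\tilde w)=|x|^2-|y|^2$. Hence (A.2) bounds both $|\psi_0|$ and $|\psi_0/w|$ by $Ce^{2\pi|y|^2}$.

Let $\psi(z)=8\psi_0(z/8)/W(-\frac12)$. This function is $16\mathbb Z^2$-periodic, and

$$\psi=w\chi,\qquad\chi(0)=1,\qquad|\psi(z)|+|\chi(z)|\le Ce^{|y|^2/8}.\tag{11}$$

Here $\chi$ is entire and vanishes whenever $w\in8\mathbb Z[i]\setminus\{0\}$.

The entire function $(\psi-\beta)e^{z\cdot z/2}$ is bounded by $Ce^{|z|^2/2}$. Cauchy's inequalities with radii $\sqrt{\alpha_n}$ and Stirling's formula give

$$\psi=\beta+\sum_\alpha b_\alpha e_\alpha,\qquad|b_\alpha|\le C(1+|\alpha|)^{1/2}.\tag{12}$$

*Step 2. Good sites.* Fix $r\in(0,1/2)$ such that $|\chi-1|\le10^{-4}$ when $|z_1|,|z_2|\le r$. On

$$Q=\{z:\ |z_1|\le r,\ |z_2|\le10^{-4}r\}$$

we have $|\psi(z)-z_1|\le r/1000$. Let $\mathcal L=16\mathbb Z^2\cap[1-R,R-1]^2$. Call $\lambda\in\mathcal L$ *good* if

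$$|g(\lambda+z)-z_1|\le r/1000\quad\text{for all }z\in Q.$$

By stationarity, every site is good with the same probability, which does not depend on $T$. This probability is positive. Indeed, the expansion of $z_1-\beta$ in the $e_\alpha$ converges uniformly on $Q$. With positive probability, a long initial segment of the $\xi_\alpha$ is close to its coefficients and the independent tail of (3) is small on $Q$.

The covariance of $g$ tends to zero at infinity, so $g$ is mixing. The events that two sites are good therefore have covariance tending to zero with their distance. By Chebyshev's inequality, with probability tending to one there are at least $L=\lfloor cR^2\rfloor$ good sites. Put

$$m=\lfloor T/\log^2T\rfloor,\qquad N=Lm,\qquad K=\lceil(mR)^3\rceil.$$

Let $\Omega_0$ be the event that there are at least $L$ good sites and that $|\xi_\alpha|\le|\alpha|$ for all $|\alpha|>K$. Then $\mathrm P(\Omega_0)\to1$.

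*Step 3. Test functions.* For $0\le j<m$, let

$$\varphi_j(z)=m^{-m}\,\chi(z)\,z_2^{\,j}\,e^{-z\cdot z/4}.$$

By (4) and (11),

$$\|\varphi_j\|_{1/2}^2\le Cm^{-2m}\int_{\mathbb C^2}|z|^{2j}e^{-|z|^2/4}\le Cm^{-2m}4^j(j+1)!\le1$$

for large $T$. Take $\mathcal F=\{\varphi_j(\cdot-\lambda):\lambda\in\mathcal L,\ 0\le j<m\}$.

*Step 4. A deformation.* For $s\in\mathbb C$, define

$$g_s=g+\sum_{|\alpha|\le K}\big(s^2\xi_\alpha+s\operatorname{Im}b_\alpha-s^2\operatorname{Re}b_\alpha\big)e_\alpha.\tag{13}$$

Thus $g_0=g$, the function $g_s$ is real on $\mathbb R^2$ for real $s$, and $g_i$ has the same coefficients as $\psi$ up to degree $K$.

Work on $\Omega_0$ and fix $L$ good sites. On each set $\lambda+Q$ we have $|z_n|\le R$ and $|y|\le1$. Since $\alpha!\ge(|\alpha|/2e)^{|\alpha|}$, on these sets

$$|e_\alpha(z)|\le2\big(2eR^2/|\alpha|\big)^{|\alpha|/2}\le2e^{-2|\alpha|}\qquad(|\alpha|>K).$$

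Write $\psi^*(z)=\overline{\psi(\bar z)}$. Summing the tails of the series gives, on $\lambda+Q$ and for $|s|\le7$,

$$\Big|g_s-(1+s^2)g-s\,\frac{\psi-\psi^*}{2i}+s^2\,\frac{\psi+\psi^*}2\Big|\le e^{-K}.\tag{14}$$

At a good site, each of $g(\lambda+z)$, $\psi(\lambda+z)$ and $\psi^*(\lambda+z)$ is within $r/1000$ of $z_1$ on $Q$. Therefore

$$|g_s(\lambda+z)-z_1|\le\frac{(50+7+49)\,r}{1000}+e^{-K}\le\frac r9,\qquad z\in Q.\tag{15}$$

Let $v_l=10^{-4}rl/m$ for $0\le l<m$. By (15) and Rouché's theorem, the function $z_1\mapsto g_s(\lambda+(z_1,v_l))$ has exactly one zero $\zeta_{\lambda l}(s)$ in $|z_1|<r$. This zero is simple, has modulus at most $r/9$, and is holomorphic in $|s|<7$. Put

$$z_{\lambda l}(s)=\lambda+(\zeta_{\lambda l}(s),v_l).$$

For real $s$, uniqueness forces this point to be real. Cauchy's inequality applied to (15) gives $|\partial_1g_s-1|\le1/8$ there. It is thus a regular zero of $g_s$ in $[-R,R]^2$.

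*Step 5. The determinant.* Form the $N\times N$ matrix

$$\mathbf M(s)=\big(\varphi_j(z_{\lambda l}(s)-\lambda')\big)_{(\lambda,l),(\lambda',j)},$$

where $\lambda$ and $\lambda'$ range over the chosen good sites. By (4), its entries have modulus at most 2. Hence all singular values of $\mathbf M(s)/(2N)$ are at most one, and

$$D(s)=\det\big(\mathbf M(s)/(2N)\big)$$

is holomorphic in $|s|<7$ with $|D|\le1$.

At $s=i$, (14) reads $|g_i-\psi|\le e^{-K}$. By (11) and periodicity, $|\zeta_{\lambda l}(i)+iv_l|\le2e^{-K}$. Let $\mathbf M_*$ be the matrix obtained by replacing each $\zeta_{\lambda l}(i)$ with $-iv_l$.

If $\lambda\ne\lambda'$, the argument of $\varphi_j$ in $\mathbf M_*$ has $w\in16\mathbb Z[i]\setminus\{0\}$, so the entry vanishes. Thus $\mathbf M_*$ is block diagonal. Each block has entries $m^{-m}\chi(-iv_l,v_l)\,v_l^{\,j}$. By the Vandermonde formula, its determinant has modulus at least $m^{-m^2}2^{-m}(10^{-4}r/m)^{m^2}$. Consequently,

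$$|\det\mathbf M_*|\ge e^{-CNm\log m}.$$

By (4) and Cauchy's inequality, the entries of $\mathbf M(i)$ and $\mathbf M_*$ differ by at most $Ce^{-K}$. Their determinants differ by at most $CN\,N!\,2^Ne^{-K}\le e^{-K/2}$. Since $Nm\log m=o(K)$ and $\log N\le C\log T$, we obtain

$$\log|D(i)|\ge-CNm\log T.\tag{16}$$

Apply Cartan's estimate (A.3) with $\gamma=K^{-3}$, noting that $\log K\le C\log T$. Outside a subset of $[0,1/3]$ of measure at most $K^{-3}$,

$$\log|D(s)|\ge-CNm\log^2T\ge-CNT.$$

The singular values of $\mathbf M(s)/(2N)$ are at most one and have product $|D(s)|$. For these $s$, at least half of them are therefore at least $e^{-2CT}$. Adding the remaining columns from $\mathcal F$ cannot decrease the singular values. We conclude that, on $\Omega_0$ and with a fixed $C_0$,

$$\operatorname{Leb}\{s\in[0,K^{-2}]:\ g_s\text{ is not rich}\}\le K^{-3}.\tag{17}$$

*Step 6. Return to the prior.* For real $s\in[0,K^{-2}]$, (13) changes only $O(K^2)$ coefficients. They remain independent and normal, with standard deviation $1+s^2$ and means $s\operatorname{Im}b_\alpha-s^2\operatorname{Re}b_\alpha$. By (12), the Kullback–Leibler divergence of their law from the standard normal law is at most

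$$C(K^2s^4+K^3s^2)\le C/K.$$

By Pinsker's inequality, the laws of $g_s$ and $g$ are within $CK^{-1/2}$ in total variation. Averaging over $s$ and using (17),

$$\mathrm P(g\text{ is not rich})\le K^2\int_0^{K^{-2}}\mathrm P(g_s\text{ is not rich})\,ds+\frac C{\sqrt K}\le\mathrm P(\Omega_0^c)+\frac1K+\frac C{\sqrt K}.$$

The right side tends to zero. ∎

## 5. Lower bound for strategies with active learning

Theorem 2 implies that a small training set leaves some part of the limit state free to move. Define

$$n(t)=\frac{t^{1+2/q}J(t)^{d-2}}{\log^2t}=\begin{cases}t^{d/2+d/q}/\log^2t,&q\le2,\\ t^{d-1+2/q}/\log^dt,&q>2,\end{cases}\tag{18}$$

where the second equality holds for large $t$.

***Theorem 3.*** There is $c>0$ such that, uniformly over all learning strategies making at most $c\,n(t)$ calls,

$$\mathrm P\big(|\hat P_f-P_f|\le\varepsilon\big)\to0\qquad(\varepsilon\to0).\tag{19}$$

Consequently, $N_{act}(\varepsilon)\ge c'n(t)$ for some $c'>0$. In particular, for normal inputs,

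$$c'\,\frac{t^d}{\log^2t}\le N_{act}(\varepsilon)\le N_{fix}(\varepsilon)\le C\,t^d.$$

**Proof.** Let $T$ be large and $R=T^{1/q}$. Take $\mathcal F$ and $N$ from Theorem 2, and $A$ and $\ell_a$ from Lemma 2.

*Step 1. Slicing.* For each $a=(a_3,\dots,a_d)\in A^{d-2}$, the slice $g(\cdot,\cdot,a)$ has the law of the planar model. When $d=2$ there is one slice. Let $\Omega$ be the event that at least half of the slices are rich, and that the gradient and Hessian of $g$ have norm at most $B=e^T$ on $[-R-1,R+1]^d$.

The first condition has probability tending to one by Theorem 2 and Markov's inequality. So does the second, because the cube is covered by $T^C$ unit cubes, on each of which the suprema have the same finite expectations. Hence $\mathrm P(\Omega)\to1$.

List the functions

$$\varphi(x_1,x_2)\,\ell_{a_3}(x_3)\cdots\ell_{a_d}(x_d),\qquad\varphi\in\mathcal F,\ a\in A^{d-2},$$

as $\phi_1,\dots,\phi_M$. They lie in the unit ball of $H_{1/2}$, and $M\le T^C$. On $\Omega$, evaluate them at the regular zeros supplied by the rich slices. Functions belonging to one slice vanish on all the others, so the resulting matrix $\mathbf A$ splits into blocks. It has at most $T^C$ rows and at least

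$$n_0=\tfrac14N|A|^{d-2}\ge c\,n(T)$$

singular values of size at least $e^{-CT}$.

*Step 2. A perturbation that the data cannot detect.* Consider a strategy whose training set $X$ always has fewer than $n_0$ points. Let

$$V=\Big\{\mathbf c\in\mathbb C^M:\ \sum_kc_k\phi_k=0\text{ on }X\Big\}.$$

Let $u_1,u_2,\dots$ be the functions corresponding to an orthonormal basis of $V$, and put $f_0=\sum_j|u_j|^2$ on $\mathbb R^d$. Equivalently,

$$f_0(x)=\max_{\mathbf c\in V,\ |\mathbf c|\le1}\Big|\sum_kc_k\phi_k(x)\Big|^2.$$

This function depends only on $X$, is nonnegative, and vanishes on $X$. By (5), $\|f_0\|_1\le M^2$.

The codimension of $V$ is less than $n_0$. On $\Omega$, the min–max principle therefore gives a unit vector $\mathbf c\in V$ with $|\mathbf A\mathbf c|\ge e^{-CT}$. Hence $f_0\ne0$, and $f=f_0/\|f_0\|_1$ satisfies

$$f(x^0)\ge\eta:=e^{-C_1T}$$

at some regular zero $x^0\in[-R,R]^d$ of $g$. Here $C_1$ is a fixed constant.

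Set $h=\eta^2/(8B)$ and $x^1=x^0-(h,0,\dots,0)$. Taylor's formula gives $g(x^1)\le-h/2+Bh^2/2\le-h/4$. On the ball of radius $h/(4B)$ about $x^1$, we then have

$$-\eta^2/4\le g\le0,\qquad f\ge\eta-2h\ge\eta/2.$$

This ball lies in the failure domain of $g$ and outside that of $g+\eta f$. Since $f\ge0$, no new failures are created. By (2), there is a constant $C_2$ such that

$$P_f(g)-P_f(g+\eta f)\ge e^{-C_2T}\qquad\text{on }\Omega.\tag{20}$$

*Step 3. Conditioning on the data.* Choose $T=t/(2C_2)$. The right side of (20) is then $\sqrt\varepsilon>2\varepsilon$, and $n_0\ge c\,n(t)$.

Data for which $f_0=0$ cannot occur on $\Omega$. For all other data use (7), and condition also on $g'$. The estimate $\hat P_f$ is now fixed, and $\omega\mapsto P_f(g'+\omega f)$ is nonincreasing.

Consider the values of $\omega$ for which $\Omega$ holds and $|\hat P_f-P_f|\le\varepsilon$. By (20) and monotonicity, no two of them differ by $\eta$ or more. They therefore have standard normal probability at most $\eta$. Thus

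$$\mathrm P\big(|\hat P_f-P_f|\le\varepsilon\big)\le\mathrm P(\Omega^c)+\eta,$$

which proves (19).

Finally, suppose that a strategy has mean square error at most $\varepsilon^2$ and expected cost $\bar n$. With probability at least $1/2$, it makes at most $4\bar n$ calls and has error at most $2\varepsilon$. Truncate it after $\lfloor4\bar n\rfloor$ calls and apply (19) with $2\varepsilon$. This gives $\bar n\ge c'n(t)$. ∎

The theorem also applies to the finite candidate pool and the correlation-based stopping criterion of [4].

***Lemma 1.*** Let $P_f^{MCS}$ be the fraction of failures among $N_{MCS}$ independent samples from $\rho$, and put $\delta=\max\{\varepsilon,N_{MCS}^{-1/2}\}$. Consider the criterion

$$\sqrt{\operatorname{Var}[P_f^{MCS}\mid\text{data}]}\le\varepsilon\,\mathrm E[P_f^{MCS}\mid\text{data}].$$

Uniformly over all strategies, the probability that it is met within $c\,n(\log(1/\delta))$ calls tends to zero as $\delta\to0$.

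**Proof.** Regard the pool as part of the strategy's random numbers. Stop when the criterion is met or the budget is exhausted, and return the conditional mean of $P_f^{MCS}$. Two applications of Chebyshev's inequality show that the probability of meeting the criterion while $|\hat P_f-P_f|>2\sqrt\delta$ is at most $2\delta$. Now apply (19) with accuracy $2\sqrt\delta$. ∎

## 6. Batch enrichment for light-tailed inputs

For $q\le2$, the grid of Theorem 1 already attains the power of $t$ in Theorem 3. For $q>2$, it is attained by the following elimination scheme, of a type familiar in level set estimation [15]. Take $R$ as in (9) and put $T_j=2^jR^2$.

**Algorithm 1.** Batch enrichment with elimination

1. Draw $N_{MCS}=\lceil\varepsilon^{-2}\rceil$ independent samples from $\rho$. Let $S_0$ consist of those in $[-R,R]^d$, and set $j=0$.
2. Choose a smallest set $X_j\subseteq S_j$ with $\sigma_{X_j}\le e^{-2T_j}$ on $S_j$. Evaluate $g$ at its points that have not yet been evaluated.
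3. Compute the Kriging mean $\mu_j$ from all responses. Put $S_{j+1}=\{x\in S_j:|\mu_j(x)|\le e^{-T_j}\}$, and classify $S_j\setminus S_{j+1}$ by the sign of $\mu_j$.
4. If $T_j<3t$, increase $j$ by one and return to Step 2.
5. Declare all unclassified samples safe, and return the fraction classified as failures.

***Theorem 4.*** For $q>2$, Algorithm 1 has mean square error at most $\varepsilon^2$, uses $O(\log t)$ batches, and satisfies

$$\mathrm E[N_{call}]\le C\,t^{d-1+2/q}.$$

**Proof.** Since $q>2$, we have $R^2\le t$ for small $\varepsilon$. There are $O(\log t)$ batches, and $T_j\le6t$ in all of them.

Let $\mathcal E$ be the event that $|g-\mu_j|\le e^{-T_j}$ on $S_j$ for every $j$. After batch $j$, the conditional standard deviations on $S_j$ are at most $e^{-2T_j}$. A union bound gives

$$\mathrm P(\mathcal E^c)\le C\varepsilon^{-2}(\log t)\exp(-e^{2R^2}/2)\le\varepsilon^5.$$

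On $\mathcal E$, every classification in Step 3 is correct, and $|g|\le2e^{-T_j}$ on $S_{j+1}$. Any misclassified sample therefore lies outside the cube or satisfies $|g|\le2\varepsilon^3$. The expected misclassified fraction is at most $\varepsilon^2/8+2\varepsilon^3+\varepsilon^5\le\varepsilon^2/4$, so $\mathrm E(\hat P_f-P_f^{MCS})^2\le\varepsilon^2/4$. Also $\mathrm E(P_f^{MCS}-P_f)^2\le\varepsilon^2/4$. The triangle inequality in $L^2$ gives the claimed accuracy.

On $\mathcal E$ we have $|g|\le e^{-T_j/3}$ on $S_j$ for $j\ge1$. Lemma 3 in Appendix A3 then gives

$$|X_0|\le CR^{2d},\qquad|X_j|\le C\Lambda T_j^{d-1}\quad(j\ge1),$$

where $\mathrm E\Lambda\le CR^2$. Outside $\mathcal E$ there are at most $N_{MCS}$ calls. Summing the geometric series,

$$\mathrm E[N_{call}]\le CR^{2d}+CR^2t^{d-1}+1\le Ct^{d-1+2/q}.\qquad∎$$

***Remark.*** Theorem 4 counts calls to $g$. It makes no claim about the arithmetic cost of Step 2.

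## 7. Conclusion

We have determined the optimal power of $\log(1/\varepsilon)$ in the number of calls needed to estimate a failure probability under the Gaussian-kernel Kriging prior, for every $d\ge2$ and every finite tail exponent $q>0$. Active learning improves this power exactly when $q>2$. For normal inputs, neither the strategies of [4] nor any refinement of them can save more than a factor of order $(\log\log(1/\varepsilon))^2$ over a regular grid.

The results concern functions drawn from the prior, with the model fixed and $\varepsilon\to0$. The constants depend on $\beta$, so the results leave room for large savings at moderate accuracy, particularly when failures are rare. We have not closed the remaining factor $\log^2t$ for normal inputs. One logarithm enters through the determinant bound (16), and the other through Cartan's estimate.

## Appendix

### A1. Results from the literature

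The Weierstrass sigma function $W$ of $\mathbb Z[i]$ is entire, has simple zeros exactly on $\mathbb Z[i]$, and satisfies $W'(0)=1$. For $\nu=a+ib\in\mathbb Z[i]$,

$$W(w+\nu)=(-1)^{a+b+ab}\,e^{\pi\bar\nu(w+\nu/2)}\,W(w);\tag{A.1}$$

see [11, Chapter 1]. It follows that $|W(w)|e^{-\pi|w|^2/2}$ is periodic, and hence that

$$|W(w)|+|W(w)/w|\le Ce^{\pi|w|^2/2}.\tag{A.2}$$

We use Cartan's estimate in the form of [16, Chapter I, Theorem 11]. Let $F$ be holomorphic in $|z|\le2e\varrho$ with $F(0)=1$, and let $0<\eta\le3e/2$. Then

$$\log|F(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|z'|=2e\varrho}|F(z')|$$

for $|z|\le\varrho$, outside discs whose radii sum to at most $4\eta\varrho$.

Now let $D$ be holomorphic in $|s|<7$, with $|D|\le1$ and $D(i)\ne0$, and let $0<\gamma<1/2$. Take $F(z)=D(i+z)/D(i)$, $\varrho=1.1$ and $\eta=\gamma/9$. With an absolute constant $C$,

$$\log|D(s)|\ge C\log(1/\gamma)\,\log|D(i)|\tag{A.3}$$

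for all $s\in[0,1/3]$ outside a set of measure at most $\gamma$.

### A2. Cardinal functions in one variable

***Lemma 2.*** For large $T$ there is a set $A\subset[-T^{1/q},T^{1/q}]$ with $cJ(T)\le|A|\le CJ(T)$, and there are real functions $\ell_a$, $a\in A$, such that

$$\|\ell_a\|_{1/2}\le1,\qquad\ell_a(a)\ge e^{-CT},\qquad\ell_a(a')=0\quad(a'\in A\setminus\{a\}).$$

**Proof.** We choose $p_a$ equal to one at $a$ and zero on the rest of $A$, and normalize $p_a(z)e^{-(z-a)^2/4}$. By (4), it suffices to show that

$$\int_{\mathbb C}|p_a(a+z)|^2e^{-|z|^2/2}\le e^{CT}.\tag{A.4}$$

For $q\le2$, let $A$ consist of the multiples of $T^{-1/2}$ in the interval, and put

$$p_a(a+z)=\frac{\sin(\pi\sqrt Tz)}{\pi\sqrt Tz}.$$

Its modulus is at most $e^{\pi\sqrt T|\operatorname{Im}z|}$, which gives (A.4).

For $q>2$, put $k=\lfloor T/\log T\rfloor$ and $A=\{1/k,2/k,\dots,1\}$, and let $p_a$ be the Lagrange polynomial. Then $|p_a(a+z)|\le(k(1+|z|))^k$, so the integral is at most $e^{Ck\log k}\le e^{CT}$. ∎

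### A3. Kriging near the limit state

***Lemma 3.*** For large $R$ there is a random variable $\Lambda\ge0$ with $\mathrm E\Lambda\le CR^2$ for which the following holds almost surely. For every $T\ge R^2$, each finite set $S\subset[-R,R]^d$ has a subset $X$ with $\sigma_X\le e^{-2T}$ on $S$ and $|X|\le CT^d$. If $|g|\le e^{-T/3}$ on $S$, one can also require $|X|\le C\Lambda T^{d-1}$.

**Proof.** Put $F(z)=g(2Rz)e^{2R^2z\cdot z}$ and

$$B=\max\Big\{e^{dR^2/2},\ \sup_{|z_1|,\dots,|z_d|\le1}|F(z)|\Big\},\qquad\Lambda=\log\frac B{|F(0)|}.$$

By (3) and the bound $\sum_j(2R)^j/\sqrt{j!}\le\sqrt2\,e^{4R^2}$, we have $\mathrm EB\le e^{CR^2}$. Since $F(0)=\beta+\xi_0$, Jensen's inequality gives $\mathrm E\Lambda\le CR^2$.

Suppose first that $|g|\le e^{-T/3}$ on $S$. Set $p=3(2d+4)$, $k=\lceil pT\rceil$ and $G=(F/B)^p$. Then $|G|\le1$ on the unit polydisc, and $|G(x/2R)|\le e^{-pT/3}$ for $x\in S$.

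Let $\|\cdot\|$ be the Euclidean norm of the Taylor coefficients, which equals the $L^2$ norm on the unit torus. Let $\Pi$ be truncation to total degree less than $k$. On real polynomials of such degree, the map $h\mapsto\Pi(Gh)$ is a contraction. It is triangular, with diagonal entries of modulus $e^{-p\Lambda}$. Comparing its determinant with the product of its singular values shows that at most $k^dp\Lambda/T$ of them are below $e^{-T}$. Let $E$ be the span of the corresponding left singular vectors.

Let $u$ be real with $\|u\|_1\le1$, and put $U(z)=u(2Rz)e^{2R^2z\cdot z}$. By (4), $\|U\|\le e^{2dR^2}\le e^{2dT}$. The singular value decomposition gives

$$\Pi U=v+\Pi(Gh),\qquad v\in E,\quad\|h\|\le e^{(2d+1)T}.$$

Hence $U-v=Gh+(I-\Pi)(U-Gh)$. On the polydisc of radius $1/2$, a function of norm one is bounded by $2^{d/2}$. If it has no terms of degree less than $k$, it is bounded by $2^{(d-k)/2}$. Therefore, for $x\in S$,

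$$\big|u(x)-e^{-|x|^2/2}v(x/2R)\big|\le Ce^{(2d+1)T}\big(e^{-pT/3}+2^{-k/2}\big)\le Ce^{-3T}.\tag{A.5}$$

Without the hypothesis on $g$, (A.5) holds with $h=0$ and with $E$ the whole polynomial space.

In either case, the approximants in (A.5), restricted to $S$, lie in a space of dimension $n\le\dim E\le k^d$. Choose $n$ points $X\subseteq S$ that maximize the absolute evaluation determinant of a basis of this space. By Cramer's rule, the associated Lagrange functions are bounded by one on $S$.

If $u$ vanishes on $X$, its approximant is at most $Ce^{-3T}$ on $X$, and hence at most $Cne^{-3T}$ on $S$. By (6), $\sigma_X\le C(n+1)e^{-3T}\le e^{-2T}$ on $S$. ∎
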